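# A Short Proof of Global Convergence for a Quasi-Newton Quadratic Penalty Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main convergence theorem for the quasi-Newton quadratic penalty method of Coleman, Liu and Yuan. Suppose the iterates are bounded, the constraint gradients are uniformly independent at the iterates, and the quasi-Newton matrices and their inverses are bounded. Then the constraint values and the reduced gradients tend to zero along the entire sequence, inner iterates included. The proof consists of one summation and one passage to the limit, and it needs only continuous first derivatives.

**Keywords:** equality constraints, quadratic penalty function, quasi-Newton methods, curvilinear search, global convergence

## 1. Introduction

Convergence proofs for unconstrained descent methods usually follow a simple plan: add up the decreases in the objective, then examine a limit point. This plan is harder to carry out for the problem

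$$\text{minimize } \{f(x) : c(x)=0\}, \tag{1.1}$$

where $f:\Re^n\to\Re$, $c:\Re^n\to\Re^m$ and $m<n$, when progress is measured by

$$p_\mu(x)=f(x)+\frac{1}{2\mu}\|c(x)\|^2 .$$

The function being decreased changes with $\mu$, and its curvature grows without bound as $\mu\to0$.

Coleman, Liu and Yuan [2] decrease $p_\mu$ by a normal step from $x_k$ to an intermediate point $z_k$, followed by a quasi-Newton step along a curve. Under the boundedness and rank assumptions recalled in Section 3, their main result [2, Theorem 3.1] says that $c(x_k)$ and the reduced gradient norm $\chi(x_k)$ tend to zero. We show that the simple plan suffices for this theorem, for three reasons:

- The normal step decreases $p_\mu$ by at least a fixed multiple of its *length*, however short it is.
- The secant equation bounds the step size on the curve from below, so that step decreases $p_\mu$ by at least a fixed multiple of $\chi(z_k)^2$.
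- These decreases can be added over the whole run before it is known that any inner loop terminates.

The outcome is one inequality, with positive constants $\kappa$ and $C$ independent of $k$:

$$\frac{\|c(x_k)\|^2}{2\mu_k}+\kappa\sum_{j<k}\Big(\|z_j-x_j\|+\chi(z_j)^2\Big)\le C. \tag{1.2}$$

The theorem follows by examining (1.2) at a limit point.

### 1.1. Related and supporting work

The method and its global convergence go back to the report [3]. Our comparisons are with the journal version [2], and we know of no later proof. Gilbert [5] had earlier used a search path to keep reduced secant matrices positive definite. Recent analyses of other quadratic penalty methods address complexity [6, 7] and convergence under the Kurdyka–Łojasiewicz property [9].

The proof in [2] first bounds the backtracking step sizes below, uniformly in $\mu$, by a second-order expansion. It then proves that each inner loop terminates, using two arguments by contradiction, one of which concerns the angle between the step and the reduced gradient. It next treats the outer iterates and sums the decreases. Finally it proves the two limits separately, repeating the angle argument. We need neither the uniform backtracking bound nor the angle arguments, and termination of the inner loops becomes a consequence of the theorem.

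Three ingredients come from [2]: the computation of the slope along the normal direction (Lemma 2.5 there), the geometric series for the changes in $\mu$ (Lemma 3.4), and the idea of controlling gradient differences through the secant equation (proof of Theorem 3.1). Deducing feasibility from bounded penalty values is classical [4]; see also [6, 7]. Passing to the limit in a rejected step is the standard treatment of Armijo's rule [1, Proposition 1.2.1]. Our contribution is to arrange these ideas around (1.2), so that the rest of the original argument can be dropped. All the estimates we use are proved below.

### 1.2. Organization

Section 2 describes the algorithm and estimates the decrease from each kind of step. Section 3 proves the main theorem. It also treats a secondary claim of [2], convergence to a single point, which needs an extra hypothesis. Section 4 concludes.

## 2. Algorithm

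Throughout, $f$ and $c$ are continuously differentiable and norms are Euclidean. Fix $0<\sigma<\omega<1$, $0<\tau<\tau'<1$ and $0<\rho<1$. Let $A(x)=[\nabla c_1(x)\cdots\nabla c_m(x)]$. Where $A$ has full column rank, let the columns of $Z$ be an orthonormal basis for the null space of $A^T$, and put

$$W=A(A^TA)^{-1},\qquad \lambda=-W^T\nabla f,\qquad \Lambda=\max\{\|\lambda\|/\sigma,\,1\}.$$

In the QR notation of [2], $W=YR^{-T}$. Since $ZZ^T=I-AW^T$, the reduced gradient has norm

$$\chi=\|Z^T\nabla f\|=\|\nabla f+A\lambda\|. \tag{2.3}$$

Thus $\chi$ is continuous wherever $A$ has full column rank, however $Z$ is chosen.

### 2.1. The descent curve

Given a point $z$ and a symmetric positive definite matrix $B$ of order $n-m$, write $Z=Z(z)$ and define

$$u(h)=z+Zh+W(z)\,[c(z)-c(z+Zh)],\qquad \psi(h)=p_\mu(u(h)).$$

From $A(z)^TZ=0$ we get $u'(0)=Z$ and $g:=\nabla\psi(0)=Z^T\nabla f(z)$, so $\|g\|=\chi(z)$. The *path step* sets $d=-B^{-1}g$ and moves to $u(\alpha d)$, where $\alpha>0$ satisfies the Wolfe conditions

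$$\psi(\alpha d)\le\psi(0)+\sigma\alpha\,g^Td,\qquad \nabla\psi(\alpha d)^Td\ge\omega\,g^Td. \tag{2.4}$$

The matrix $B$ is then replaced by its BFGS update $B_+$, which satisfies the secant equation $B_+(\alpha d)=\nabla\psi(\alpha d)-g$. If $g=0$, the point and the matrix are left unchanged.

**Lemma 2.1.** *If the eigenvalues of $B$ and $B_+$ lie in $[M^{-1/2},M^{1/2}]$, then the path step decreases $p_\mu$ by at least $\sigma(1-\omega)M^{-3/2}\chi(z)^2$.*

**Proof:** We may assume $g\neq0$. The secant equation and the second condition in (2.4) give

$$\alpha\,d^TB_+d\ \ge\ (\omega-1)\,g^Td\ =\ (1-\omega)\,d^TBd,$$

so $\alpha\ge(1-\omega)/M$. By the first condition, the decrease is at least $\sigma\alpha\,g^TB^{-1}g\ge\sigma\alpha M^{-1/2}\|g\|^2$. □

### 2.2. The normal step

The normal direction at $x$ is $v=v(x)=-W(x)c(x)$. The *normal step* moves to $z=x+\beta v$, where $\beta$ is found by backtracking. Starting from $\beta=1$, we replace $\beta$ by a number in $[\tau\beta,\tau'\beta]$ until

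$$p_\mu(x+\beta v)-p_\mu(x)\le\sigma\beta\,\nabla p_\mu(x)^Tv. \tag{2.5}$$

**Lemma 2.2.** *Suppose $\|W(x)\|\le K_0$ and $\|c(x)\|>\Lambda(x)\mu$, and let $\eta=(1-\sigma)/K_0$. Then*

$$\nabla p_\mu(x)^Tv\le-\eta\|v\|, \tag{2.6}$$

*and the normal step decreases $p_\mu$ by at least $\sigma\eta\|z-x\|$.*

**Proof:** By hypothesis $\|\lambda\|<\sigma\|c\|/\mu$, $\|c\|/\mu>1$ and $\|v\|\le K_0\|c\|$. Since $\nabla f^Tv=\lambda^Tc$ and $A^Tv=-c$,

$$\nabla p_\mu^Tv=\lambda^Tc-\frac{\|c\|^2}{\mu}\le-(1-\sigma)\frac{\|c\|^2}{\mu}\le-(1-\sigma)\|c\|\le-\eta\|v\|.$$

Now apply (2.5). □

### 2.3. The algorithm

The penalty parameter is reduced when both of the following tests are passed:

$$\text{(a)}\quad\chi(x_k)^2\le\mu_k,\qquad\qquad\text{(b)}\quad\|c(x_k)\|\le\Lambda(x_k)\mu_k. \tag{2.7}$$

As in [2, (2.22)], the new value must satisfy

$$\mu_k^{6/5}\le\mu_{k+1}\le\rho\mu_k. \tag{2.8}$$

The particular choice $\max\{\mu_k^{6/5},\rho\chi(x_k)^2\}$ displayed in [2] is of this type when $\mu_0<1$, with $\max\{\rho,\mu_0^{1/5}\}$ in place of $\rho$. For $\mu_0\ge1$ that formula never reduces $\mu$, and so falls outside both analyses.

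Figure 1 writes the method as a single loop. Deleting the repetitions caused by reductions gives the sequence of all inner iterates considered in [2].

> Choose $x_0$, $\mu_0>0$ and a symmetric positive definite $B_0$. For $k=0,1,2,\dots$ do one of the following.
>
> **Reduction**, if both tests in (2.7) hold. Set $x_{k+1}=z_k=x_k$ and choose $\mu_{k+1}$ satisfying (2.8). Keep or restart the matrix to obtain $B_{k+1}$.
>
> **Move**, otherwise. Set $\mu_{k+1}=\mu_k$. If (2.7b) fails, obtain $z_k$ by a normal step from $x_k$; if it holds, set $z_k=x_k$. Obtain $x_{k+1}$ and $B_{k+1}$ by a path step from $z_k$ with the matrix $B_k$.

*Figure 1.* Algorithm 1 of [2], with no stopping test.

## 3. Global convergence

A point is *stationary* for (1.1) if $c$ and $\chi$ both vanish there. As in [2], we consider a run in which every step can be carried out: $A$ has full column rank at $x_k$ and $z_k$, and each path search returns a step.

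**Assumption 3.1.** The sequence $\{x_k\}$ is bounded, and $\|W(x_k)\|\le K_0$ for all $k$.

**Assumption 3.2.** The eigenvalues of all the matrices $B_k$ lie in a fixed interval $[M^{-1/2},M^{1/2}]$.

The first assumption is implied by Assumption 3.1 of [2], which bounds $W$, and also the second derivatives, on a bounded convex set containing the iterates. The second is condition (3.34) of [2]. Theorem 3.1 there cites an "Assumption 3.2" that is never displayed; (3.34) is the hypothesis that its supporting lemmas state and its proof uses.

**Lemma 3.1.** *Under Assumptions 3.1 and 3.2 there are constants $\kappa,C>0$ such that (1.2) holds for all $k$.*

**Proof:** Let $P_j=p_{\mu_j}(x_j)$, $e_j=\|z_j-x_j\|+\chi(z_j)^2$ and $\kappa=\sigma\min\{\eta,(1-\omega)M^{-3/2}\}$. At a move, Lemmas 2.1 and 2.2 give

$$P_{j+1}+\kappa e_j\le P_j.$$

By Assumption 3.1, $\bar\Lambda=\sup_j\Lambda(x_j)$ is finite. At a reduction, (2.7) gives $\|c(x_j)\|\le\bar\Lambda\mu_j$ and $e_j\le\mu_j\le\mu_j^2/\mu_{j+1}$. Hence

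$$P_{j+1}+\kappa e_j\le P_j+\Big(\tfrac12\bar\Lambda^2+\kappa\Big)\frac{\mu_j^2}{\mu_{j+1}}.$$

By (2.8), $\mu_j^2/\mu_{j+1}\le\mu_j^{4/5}$, and the sum of these numbers over all reductions is at most $\mu_0^{4/5}/(1-\rho^{4/5})$. Adding the inequalities for $j<k$ therefore bounds $P_k+\kappa\sum_{j<k}e_j$ above, independently of $k$. Since $f(x_k)$ is bounded below, (1.2) follows. □

We can now prove the main theorem of [2].

**Theorem 3.1.** *Let $f$ and $c$ be continuously differentiable, and let a run of Algorithm 1 satisfy Assumptions 3.1 and 3.2. Then every limit point of $\{x_k\}$ is stationary, and*

$$\lim_{k\to\infty}\|c(x_k)\|=0,\qquad\lim_{k\to\infty}\|Z(x_k)^T\nabla f(x_k)\|=0. \tag{3.9}$$

*Moreover, there are infinitely many reductions; that is, every inner loop terminates.*

**Proof:** Suppose $x_k\to x^*$ along a subsequence $\mathcal S$. Since $W^TA=I$, we have $\|w\|\le K_0\|A(x_k)w\|$ for all $w\in\Re^m$, and this inequality passes to the limit. Thus $A(x^*)$ has full column rank, and $\chi$ and $v$ are continuous at $x^*$. By (1.2), $z_k-x_k\to0$ and $\chi(z_k)\to0$. Hence $\chi(x^*)=0$.

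Suppose that $c(x^*)\ne0$, so that $v^*=v(x^*)\neq0$. Then (1.2) keeps the nonincreasing sequence $\{\mu_k\}$ away from zero. From some index on, therefore, every iteration is a move with the same value $\mu$. For large $k\in\mathcal S$ test (2.7a) holds, because $\chi(x^*)=0$. So (2.7b) fails and a normal step is taken, in the direction $v_k=v(x_k)$.

Along $\mathcal S$ we have $\beta_kv_k=z_k-x_k\to0$ and $v_k\to v^*\ne0$, so $\beta_k\to0$. For large $k\in\mathcal S$ the search must then have rejected a trial value $t_k\le\beta_k/\tau$:

$$\frac{p_\mu(x_k+t_kv_k)-p_\mu(x_k)}{t_k}>\sigma\,\nabla p_\mu(x_k)^Tv_k .$$

By the mean value theorem the left side tends to $\nabla p_\mu(x^*)^Tv^*$. Since $\sigma<1$, we obtain $\nabla p_\mu(x^*)^Tv^*\ge0$. But (2.6) gives $\nabla p_\mu(x^*)^Tv^*\le-\eta\|v^*\|<0$, a contradiction. Hence $c(x^*)=0$.

Thus $\|c(x_k)\|+\chi(x_k)\to0$ along every convergent subsequence. As $\{x_k\}$ is bounded, this proves (3.9). Finally, if $\mu_k$ were eventually constant, then by (3.9) and $\Lambda\ge1$ both tests in (2.7) would eventually hold, forcing another reduction. □

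### 3.1. Remarks

The proof of the main theorem is complete. The rest of this section concerns the separate assertion [2, Theorem 3.2] that $\{x_k\}$ converges when the stationary points are isolated. We prove it under the additional hypothesis that the step sizes $\alpha_k$ are bounded, by Ostrowski's argument [8]. We then show that this hypothesis cannot simply be omitted.

**Corollary 3.1.** *In the setting of Theorem 3.1, suppose that every stationary point is isolated and that the step sizes $\alpha_k$ are bounded. Then $\{x_k\}$ converges to a stationary point.*

**Proof:** Along the moves, $\|\alpha_kd_k\|\le\alpha_kM^{1/2}\chi(z_k)\to0$. The matrices $W(z_k)$ are bounded, because $A$ has full column rank at every limit point of the bounded sequence $\{z_k\}$. The formula for $u$ gives $x_{k+1}-z_k\to0$, and hence $x_{k+1}-x_k\to0$.

Let $x^*$ be a limit point. If $x_k\not\to x^*$, the sequence crosses each sufficiently small sphere about $x^*$ infinitely often, with steps tending to zero. Each such sphere then contains a limit point, which is stationary. This contradicts the isolation of $x^*$. □

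**Example 3.1.** If the path search may return any step satisfying (2.4), the iterates can alternate between neighborhoods of two isolated stationary points. Let $\sigma<1/2$, which includes the range prescribed in [2], and write $x=(s,t)\in\Re^2$. Choose a smooth odd function $\gamma$ with $\gamma(s)=1$ for $s\ge1/2$, and put

$$f(s,t)=(s^2-1)^4-\gamma(s)\,(t-\gamma(s)).$$

Let $c$ be a smooth odd function equal to $t-\gamma(s)$ outside the discs of radius $1/4$ about $\pm(1,-1)$. Using a cutoff function, arrange that $c$ is negative on the disc about $(1,-1)$ and equals $-1-s$ near its center.

The feasible set is the graph of $\gamma$, and the stationary points are $(0,0)$ and $\pm(1,1)$. On the convex set $\{|s|<2,\ |s-t|<1\}$, which will contain all $x_k$ and $z_k$, we have $\partial c/\partial t=1$. So Assumption 3.1 of [2] holds.

Let $\mu$ be small, put $\epsilon=\frac32\mu^{5/6}$, and start at $-(1+\epsilon)(1,1)$. Here $|c|=\epsilon$ and $\Lambda=1/\sigma$, so (2.7b) fails. For $\beta=1$, condition (2.5) reads $(1-\sigma)\mu\le(\frac12-\sigma)\epsilon$, which holds. Hence $z=(-1-\epsilon,-1)$. With $Z=(1,0)^T$ we have $\psi(0)>0$, $g<0$ and $g=O(\mu^{5/2})$. For $h=2+\epsilon+r$ with $|r|$ small,

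$$u(h)=(1+r)(1,1),\qquad\psi(h)=r^4(2+r)^4-r+\frac{r^2}{2\mu}.$$

Take $r=\frac32\mu$. Then $\psi(h)=-\frac38\mu+O(\mu^4)$ and $\psi'(h)=\frac12+O(\mu^3)$. So (2.4) holds with $\alpha d=h$, and $B_+=(\psi'(h)-g)/h$ is close to $1/4$.

At the new iterate $|c|=\frac32\mu$, $\Lambda=1/\sigma$ and $\chi=O(\mu^3)$. Both tests hold, and the rule of [2] gives $\mu_+=\mu^{6/5}$. The iterate is therefore $(1+\frac32\mu_+^{5/6})(1,1)$, the mirror image of the starting configuration with $\mu_+$ in place of $\mu$. Since $f$ is even and $c$ is odd, the construction repeats indefinitely. Assumption 3.2 holds, and both $(1,1)$ and $(-1,-1)$ are limit points.

## 4. Discussion and concluding remarks

We have derived the main theorem of [2] from the single estimate (1.2), with no additional hypotheses and without second derivatives. The growing curvature of $p_\mu$ never has to be estimated. The constants in Lemmas 2.1 and 2.2 do not depend on $\mu$, and a rejected step is examined only when $\mu$ has stopped changing.

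The proof uses nothing about the BFGS formula beyond the secant equation, so it applies to any symmetric secant update satisfying Assumption 3.2. As in [2], that assumption remains a hypothesis on the run: we do not claim that the BFGS matrices always satisfy it.
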